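# The Exact Minimax Error of Black-Box Decentralized Constraint-Coupled Optimization with Known Coupling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a network can minimize $\sum_i(f_i+g_i)(x_i)+h(\sum_iA_ix_i)$. The graph, the matrices $A_i$, and the strong convexity and smoothness constants are known in advance. Each function is accessible to one agent, and only communication rounds are counted. Optimality refers to black-box (linear-span) algorithms and to dimension-free guarantees, in which the variables may have any number of columns. For all such data and every number of rounds, we prove that the minimax error equals the value of an explicit semidefinite program. The program also yields fixed-coefficient algorithms that come arbitrarily close to this error. We then show that a memoryless diffusion with matrix weights comes arbitrarily close to the optimal linear rate on every tree. On every connected graph with $n$ agents, its asymptotic round complexity is optimal up to a factor $O(\log^2n)$. For resource allocation on a path, the optimal rate is given by an explicit scalar equation.

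**Index Terms.** Constraint-coupled optimization, minimax complexity, linear convergence, algorithmic framework, semidefinite programming.

## I. Introduction

Let $n\ge2$ agents communicate over an undirected connected graph $\mathcal G$ in order to solve

$$
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}
$$

Here $f_i$ is strongly convex and smooth, $g_i$ and $h$ are closed proper convex, and $A_i\in\mathbb R^{p\times d_i}$. Resource allocation and vertical federated learning have this form.

Li and Su [1] introduced NPGA, a framework for (P1) with three selectable network matrices. Like its special case DCPA [2], it converges linearly if $h$ is smooth, or if all $g_i$ vanish and $A=[A_1,\dots,A_n]$ has full row rank. Their experiments show that the choice of network matrices strongly affects the speed. This raises two questions:

1. For a given graph, given matrices and given regularity constants, what is the best guarantee that any algorithm can have?
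2. Is there a framework that always achieves this guarantee, and can its network matrices be found by convex optimization?

On the first question, Yarmoshik et al. [3] treat the equality-constrained case with $g_i=0$. They prove that the worst-case number of rounds is $\Theta(\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\varepsilon))$, where the three condition numbers describe the costs, the matrices and the network. Li and Lau [4] give accelerated methods for general (P1), and [5] treats mixed affine constraints. The lower bounds in [3], [5] follow the approach of [6], [7]. They hold for specially chosen matrices and graphs, so they do not identify the best rate for given data. They also leave a constant factor in the exponent undetermined.

On the second question, semidefinite programs (SDPs) can analyze a given method [8], including a decentralized one [11], [12]. For a single function, Drori and Taylor turn multipliers of orthogonality constraints into step-sizes [9] and obtain exact lower bounds [10]. Convex synthesis is also known for centralized gradient methods [13] and for certain decentralized control problems [14]. We borrow the idea of [9]. The main additional step is to show that, on any network, every feasible point of the dual program is realized by an instance of (P1) that is hard for all black-box algorithms.

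Our contributions are as follows. They hold in the model of Section II.

1. For every graph, every tuple of matrices, all regularity constants and every horizon, the minimax error is exactly the value of an SDP. One fixed-coefficient framework approaches this value (Theorem 1).
2. A system of linear matrix inequalities, whose size does not depend on the horizon, defines a number $\bar\rho$. A memoryless diffusion achieves every linear rate above $\bar\rho$ (Theorem 2).
3. On every tree, $\bar\rho$ is the optimal rate, and messages twice the size of the multiplier suffice (Theorem 3).
4. On every connected graph, $\bar\rho$ determines the optimal number of rounds per digit of accuracy up to a factor $O(\log^2n)$ (Theorem 4).

The model differs from that of [1] in three ways. First, the matrices $A_i$ are available when the algorithm is designed. Second, local computation is not counted. Third, $h$ is evaluated by one agent, such as the holder of the labels in vertical federated learning. Our algorithms remain valid when $h$ is public. Our lower bounds on the linear rate remain valid for a public $h$ that is an equality constraint or an isotropic quadratic.

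## II. Preliminaries

*Notations:* Variables are matrices with $m$ columns: $x_i\in\mathbb R^{d_i\times m}$, and the multiplier is $\lambda\in\mathbb R^{p\times m}$. Equivalently, the coupling matrices are $A_i\otimes I_m$. The usual setting is $m=1$, and a guarantee is *dimension-free* if it holds for all $m$, as those in [1], [3], [4] do.

For variables we use the Frobenius inner product and norm, and $\|z\|_H^2=\langle z,Hz\rangle$. The spectral norm is $\|\cdot\|_2$. For a subspace $V\subset\mathbb R^m$, $[V]$ denotes the matrices whose rows all lie in $V$. For an indexed subspace $V_\alpha$, $P_\alpha$ is the orthogonal projector onto it and $\Pi_\alpha=I-P_\alpha$. The neighbors of agent $i$ form the set $\mathcal N_i$, and $\operatorname{dist}$ is the graph distance.

### A. Problem Class

Put $F_i=f_i+g_i$ and $F_0=h$. Agent $i$ has access to $F_a$ for $a\in I_i$, where $I_1=\{0,1\}$ and $I_i=\{i\}$ otherwise.

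**Assumption 1.** For $a=0,\dots,n$, the function $F_a$ is closed, proper, $\mu_a$-strongly convex and $l_a$-smooth. Here $0\le\mu_a\le l_a\le\infty$, $\mu_a<\infty$, $l_a>0$, and $\mu_i>0$ for $i\ge1$. The value $l_a=\infty$ imposes no smoothness, and $1/\infty=0$. Alternatively, $h$ may be declared to be of *equality type*, meaning that it is the indicator of a point. In that case we put $l_0=\infty$.

The *data* are $\mathcal G$, the matrices $A_i$, and the constants or type of each function. An *instance* is a choice of $m$ and of functions satisfying Assumption 1.

Let $N=p+\sum_id_i$, and stack $z=(x_1;\dots;x_n;\lambda)\in\mathbb R^{N\times m}$. Define matrices $B_a,S_a$ by

$$
B_iz=x_i,\qquad S_iz=-A_i^\top\lambda,\qquad B_0z=\sum_iA_ix_i,\qquad S_0z=\lambda .
$$

Then $z^*$ is a saddle point of (P1) exactly when

$$
S_az^*\in\partial F_a(B_az^*),\qquad a=0,\dots,n.\tag{1}
$$

Set $U_a=B_a-S_a/l_a$ and $W_a=S_a-\mu_aB_a$, and define

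$$
Q_a=\tfrac12\big(U_a^\top W_a+W_a^\top U_a\big),\qquad J_a=(1+\mu_a)U_a-(1+1/l_a)W_a .
$$

For the equality type, set instead $Q_0=-B_0^\top B_0$ and $J_0=B_0$. Finally, let

$$
q_a(z)=\langle z,Q_az\rangle,\qquad R_a(z)=J_a^\top\big(B_az-\operatorname{prox}_{F_a}(B_az+S_az)\big).
$$

The quadratic form $q_a$ depends only on the data. The residual $R_a$ can be evaluated by the agent that holds $F_a$.

**Lemma 1.** The map $R_a$ is Lipschitz, vanishes at every saddle point, and satisfies

$$
\langle R_a(y)-R_a(y'),\,y-y'\rangle\ge-q_a(y-y')\qquad\text{for all }y,y'.
$$

*Proof.* See Appendix A. ∎

### B. Black-Box Algorithms

Let $\varphi$ be any of $f_i$, $g_i$, $f_i+g_i$, or, if $i=1$, the function $h$. The oracles of agent $i$ are

$$
v\mapsto\nabla\varphi(v),\qquad v\mapsto\arg\min_x\big\{\varphi(x)+\tfrac12\|x\|_\Theta^2-\langle v,x\rangle\big\}\quad(\Theta\succeq0),
$$

whenever the gradient exists or the minimizer is unique. These include proximal steps, dual gradients and ADMM subproblems. A subspace $V$ is *closed for agent $i$* if all these oracles map $[V]$ into $[V]$.

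Put $\mathcal V_{i,-1}=\{0\}$. For $t\ge0$, let $\mathcal V_{i,t}$ be the smallest subspace that is closed for agent $i$ and contains $\mathcal V_{j,t-1}$ for all $j\in\mathcal N_i\cup\{i\}$. An algorithm is *black-box* if the output $o_i$ of agent $i$ after $T$ rounds lies in $[\mathcal V_{i,T}]$.

This is a linear-span model, as in [3], [6], [7]. It permits any number of oracle calls and transmitted vectors per round, left multiplication by arbitrary matrices, and adaptive coefficients.

Agent $i$ must estimate $O_iz^*$. Unless stated otherwise, $O_iz=(x_i;\lambda)$. The *minimax error* and the *optimal rate* are

$$
e_T=\inf_{\text{algorithms}}\ \sup\ \sum_{i=1}^n\|o_i-O_iz^*\|^2,\qquad \rho^*=\limsup_{T\to\infty}e_T^{1/(2T)} .
$$

The supremum runs over all instances and all their saddle points with $\|z^*\|\le1$.

An *event* is a pair $\alpha=(i,t)$ with $0\le t\le T$. Write $(j,s)\le(i,t)$ if $\operatorname{dist}(i,j)\le t-s$. A family of subspaces $(V_\alpha)$ is *causal* if $V_\beta\subset V_\alpha$ whenever $\beta\le\alpha$. All our lower bounds come from the following lemma.

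**Lemma 2.** Let $(V_\alpha)$ be causal and let $\|z\|=1$. Suppose that $q_a(z\Pi_{i,t})\ge0$ for all events $(i,t)$ and all $a\in I_i$. Then there is an instance with saddle point $z$ for which $\mathcal V_\alpha\subset V_\alpha$ for all $\alpha$. Consequently,

$$
e_T\ge\sum_i\|O_iz\Pi_{i,T}\|^2 .
$$

*Proof.* See Appendix B. ∎

## III. Algorithm Design

At each event $\alpha=(i,t)$, agent $i$ forms an estimate $y_\alpha$ of $z^*$. If estimates are forwarded along the edges, the agent knows $y_\beta$ for every $\beta<\alpha$. It balances these estimates against its own residuals by solving

$$
\sum_{a\in I_i}\tau_{a,t}R_a(y_\alpha)+\sum_{\beta\le\alpha}K_{\alpha\beta}\,y_\beta=0\tag{2}
$$

for $y_\alpha$. We call (2) the *causal residual algorithm* (CRA). Its parameters are the scalars $\tau_{a,t}\ge0$ and the network matrices $K_{\alpha\beta}\in\mathbb R^{N\times N}$.

To choose them, consider the following quadratic form in the vectors $z,y_\alpha\in\mathbb R^N$:

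$$
\begin{aligned}
\Phi={}&\gamma\|z\|^2-\sum_i\|O_i(y_{i,T}-z)\|^2\\
&-\sum_{i,t}\sum_{a\in I_i}\tau_{a,t}\,q_a(y_{i,t}-z)+\sum_{\beta\le\alpha}\langle y_\alpha-z,\,K_{\alpha\beta}y_\beta\rangle .
\end{aligned}
$$

It is affine in $(\gamma,\tau,K)$ jointly. Hence

$$
\gamma_T=\inf\{\gamma:\ \Phi\text{ is positive definite for some }\tau\ge0\text{ and }K\}\tag{3}
$$

is an SDP of order $N(1+n(T+1))$.

CRA may use the whole history. Its simplest stationary version uses only the latest estimates of the neighbors. Starting from $y_i^0=0$, it solves

$$
2\rho^2\sum_{j\in\mathcal N_i}Y_{ji}\big(y_i^{t+1}-y_j^t\big)+\sum_{a\in I_i}\tau_aR_a(y_i^{t+1})=0,\tag{4}
$$

where $Y_{ji}\succeq0$ and $\tau_a\ge0$. We call (4) *matrix-weighted diffusion* (MWD). For a target rate $\rho$, its parameters are chosen to satisfy

$$
H_i:=\rho^2\sum_{j\in\mathcal N_i}Y_{ji}-\sum_{a\in I_i}\tau_aQ_a\ \succ\ \sum_{j\in\mathcal N_i}Y_{ij},\qquad i=1,\dots,n.\tag{5}
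$$

The obstruction to (5) is a tuple of $N\times N$ matrices $X_i\succeq0$, not all zero, such that

$$
\rho^2X_j\preceq X_i\quad(j\in\mathcal N_i),\qquad \operatorname{tr}(Q_aX_i)\ge0\quad(a\in I_i).\tag{6}
$$

Let $\bar\rho$ be the largest $\rho\in(0,1]$ for which (6) has such a solution, and let $\bar\rho=0$ if there is none. The maximum exists by compactness, after normalizing $\sum_i\operatorname{tr}X_i=1$. Solvability is monotone in $\rho$, so $\bar\rho$ can be found by bisection.

**Remark 1.** The matrix $X_i$ describes the part of the solution that agent $i$ does not yet know. The first condition in (6) says that an agent learns within one round what its neighbors know. The second says that its own functions reveal nothing further.

On a tree, much smaller variables suffice. Root the tree at agent 1, and let $s_j=\sum_kA_kx_k$, summed over the subtree of $j$. Agent $i$ estimates only

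$$
z_i=\big(x_i;\ \lambda;\ (s_j)_{j\text{ a child of }i}\big).
$$

For $a\in I_i$, both $B_az$ and $S_az$ are linear functions of $z_i$. Hence $Q_a$ and $R_a$ are defined on this smaller space, and Lemma 1 holds there.

For an edge joining $i$ to its child $j$, the pair $(\lambda;s_j)$ is a linear function of $z_i$ and also of $z_j$. Write it as $E_{ij}z_i=E_{ji}z_j$. The tree version of MWD is

$$
2\rho^2\sum_{j\in\mathcal N_i}E_{ij}^\top Y_{ji}\big(E_{ij}y_i^{t+1}-E_{ji}y_j^t\big)+\sum_{a\in I_i}\tau_aR_a(y_i^{t+1})=0.\tag{7}
$$

Here each $Y_{ji}$ has order $2p$, and each message has $2p$ rows.

**Remark 2.** With the parameters above, every local equation has the form $M(y)=v$ with $M$ Lipschitz and strongly monotone, as the proofs below show. It therefore has a unique solution. The iteration $y\leftarrow y-\eta(M(y)-v)$ converges linearly to that solution for small $\eta>0$ and needs no communication. Started at zero, it stays in $[V]$ whenever $v\in[V]$ and $V$ is closed for the agent. Thus (2), (4) and (7) are black-box algorithms.

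## IV. Convergence Analysis

We first determine the error after a fixed number of rounds.

**Theorem 1.** Under Assumption 1, for all data, all output matrices $O_i$ and all $T\ge0$,

$$
e_T=\gamma_T .
$$

More precisely:

1. If $(\gamma,\tau,K)$ is feasible in (3), then CRA is well defined on every instance. For every saddle point $z^*$ it satisfies $\sum_i\|O_i(y_{i,T}-z^*)\|^2\le\gamma\|z^*\|^2$.
2. There is an instance with $m=N(1+n(T+1))$ and a saddle point of norm one on which every black-box algorithm has error at least $\gamma_T$.

*Proof.* Fix $\alpha=(i,t)$, and set all arguments of $\Phi$ except $y_\alpha$ to zero. Positive definiteness gives

$$
\langle y,K_{\alpha\alpha}y\rangle-\sum_{a\in I_i}\tau_{a,t}q_a(y)>0\qquad(y\ne0).
$$

By Lemma 1, the left side of (2) is strongly monotone in $y_\alpha$. Hence CRA is well defined.

Take the inner product of (2) with $y_\alpha-z^*$. Since $R_a(z^*)=0$, Lemma 1 gives

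$$
-\sum_{a\in I_i}\tau_{a,t}q_a(y_\alpha-z^*)+\sum_{\beta\le\alpha}\langle y_\alpha-z^*,K_{\alpha\beta}y_\beta\rangle\le0 .
$$

Sum over $\alpha$, and apply $\Phi\ge0$ to each of the $m$ columns. This proves part 1.

For part 2, note that (3) is strictly feasible. Take all $\tau_{a,t}=1$, $K_{\alpha\alpha}=kI$, and the other $K_{\alpha\beta}$ zero. In terms of $\xi_\alpha=y_\alpha-z$, the last sum in $\Phi$ is $k\sum_\alpha(\|\xi_\alpha\|^2+\langle\xi_\alpha,z\rangle)$. Thus $\Phi$ is positive definite if first $k$ and then $\gamma$ is chosen large. Also $\gamma_T\ge0$, as one sees by setting all $y_\alpha=z$.

By SDP duality, the dual program attains the value $\gamma_T$. Factor an optimal dual matrix as a Gram matrix. This produces $z,y_\alpha\in\mathbb R^{N\times m}$, with $m$ as stated, such that

$$
\|z\|=1,\qquad (y_\alpha-z)y_\beta^\top=0\ \ (\beta\le\alpha),\qquad q_a(y_{i,t}-z)\ge0\ \ (a\in I_i),
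$$

and $\sum_i\|O_i(y_{i,T}-z)\|^2=\gamma_T$. The three constraints correspond to the variables $\gamma$, $K$ and $\tau$.

Let $V_\alpha$ be the span of the rows of all $y_\beta$ with $\beta\le\alpha$. This family is causal. The rows of $y_\alpha$ lie in $V_\alpha$, and those of $z-y_\alpha$ are orthogonal to it. Therefore $z-y_\alpha=z\Pi_\alpha$, and Lemma 2 proves part 2. ∎

**Remark 3.** Theorem 1 shows that CRA is a complete framework. Adaptive coefficients, restarts and additional messages cannot improve the worst-case error. The proof uses only that the events are partially ordered and that those of each agent form a chain. It therefore also applies to a known sequence of directed graphs, with $\beta\le\alpha$ defined by time-respecting paths.

We now turn to linear rates.

**Theorem 2.** Under Assumption 1, (5) is feasible for every $\rho\in(\bar\rho,1]$. With any solution of (5), MWD is well defined, and for every saddle point $z^*$,

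$$
\sum_i\|y_i^{t+1}-z^*\|_{H_i}^2\le\rho^2\sum_i\|y_i^t-z^*\|_{H_i}^2 .
$$

In particular, $\rho^*\le\bar\rho$.

*Proof.* Consider the compact convex set of tuples $X_i\succeq0$ with $\sum_i\operatorname{tr}X_i=1$. Map it linearly to the collection of all $X_i-\rho^2X_j$ and $\operatorname{tr}(Q_aX_i)$ appearing in (6). Since $\rho>\bar\rho$, the image misses the closed cone in which all these components are nonnegative. Strict separation gives $Y_{ij}\succeq0$ and $\tau_a\ge0$ such that

$$
\sum_i\sum_{j\in\mathcal N_i}\operatorname{tr}\big(Y_{ij}(X_i-\rho^2X_j)\big)+\sum_i\sum_{a\in I_i}\tau_a\operatorname{tr}(Q_aX_i)<0
$$

on the whole set. The coefficient of each $X_i$ is therefore negative definite, which is (5).

Since $H_i\succ0$, Lemma 1 shows that the left side of (4) is strongly monotone in $y_i^{t+1}$. Put $\xi_i^t=y_i^t-z^*$, and take the inner product of (4) with $\xi_i^{t+1}$. Lemma 1 and the inequality $2\langle u,Y(u-v)\rangle\ge\|u\|_Y^2-\|v\|_Y^2$ give

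$$
\|\xi_i^{t+1}\|_{H_i}^2\le\rho^2\sum_{j\in\mathcal N_i}\|\xi_j^t\|_{Y_{ji}}^2 .
$$

Sum over $i$ and use $\sum_{i\in\mathcal N_j}Y_{ji}\preceq H_j$. This proves the contraction. If $\bar\rho=1$, the bound $\rho^*\le1$ follows by outputting zero. ∎

For a matching lower bound, we must convert a solution of (6) into subspaces. Call a family of matrices $(X_{i,t})_{t\ge0}$ *realizable* if, for every $T$, there are a matrix $z$ and a causal family of subspaces with

$$
z\Pi_{i,t}z^\top=X_{i,t}\qquad(0\le t\le T).
$$

**Lemma 3.** Let $(X_i)$ solve (6) for some $\rho>0$. Suppose that $(c_{i,t}X_i)$ is realizable, where $\sigma^{2t}\le c_{i,t}\le\sigma^{2t-2}$ and $0<\sigma\le1$. Then $e_T\ge c\,\sigma^{2T}$ for some $c>0$ and all $T$. If $h$ is of equality type or $\mu_0=l_0$, this holds even when every agent can evaluate $h$.

*Proof.* See Appendix C. ∎

### A. Case I: The Graph Is a Tree

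**Lemma 4.** Let $\mathcal G$ be a tree, and let $(X_i)$ solve (6) with $\rho\in(0,1]$. Then $(c_{i,t}X_i)$ is realizable for some $c_{i,t}\in\{\rho^{2t},\rho^{2t-2}\}$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Let Assumption 1 hold and let $\mathcal G$ be a tree. Then

$$
\rho^*=\bar\rho .
$$

If $\bar\rho>0$, then $e_T\ge c\,\bar\rho^{\,2T}$ for some $c>0$ and all $T$. For every $\rho\in(\bar\rho,1]$, there are parameters for which (7) has squared error $O(\rho^{2T})\|z^*\|^2$, with a constant independent of the instance.

*Proof.* Lemmas 3 and 4 give the lower bound, and Theorem 2 gives $\rho^*\le\bar\rho$. The statement about (7) is proved in Appendix E. ∎

**Remark 4.** MWD combines the estimates of the neighbors and then adapts locally. With known matrices, this pattern already reaches the optimal rate on trees, including the star of a coordinator architecture. Longer memory, explicit momentum and the adapt-then-combine ordering studied in [1] cannot improve the rate in this model.

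### B. Case II: The Graph Is Arbitrary

On a graph with cycles, the subspaces must be consistent along different paths. We obtain this consistency by allowing faster decay. Put $L=\lceil\log_2n\rceil$.

**Lemma 5.** Let $\theta\ge0$, and let $X_i\succeq0$ satisfy $X_j\preceq e^\theta X_i$ for all neighbors $i,j$. Then $(e^{-10^5L^2\theta t}X_i)$ is realizable.

*Proof.* See Appendix F. ∎

**Theorem 4.** Under Assumption 1, on every connected graph,

$$
\bar\rho^{\,10^5L^2}\le\rho^*\le\bar\rho .
$$

Thus, if $0<\bar\rho<1$, the optimal asymptotic number of rounds per digit is within a factor $O(\log^2n)$ of $1/\log(1/\bar\rho)$. The factor does not depend on the matrices, their dimensions or the regularity constants.

*Proof.* The upper bound is Theorem 2. If $\bar\rho>0$, take a solution of (6) at $\bar\rho$. Apply Lemma 5 with $\theta=2\log(1/\bar\rho)$, and then Lemma 3. ∎

**Corollary 1.** Under Assumption 1, $\rho^*<1$ if and only if $l_0<\infty$ or the matrix $[A_i]_{i:\,l_i<\infty}$ has full row rank. Otherwise $\inf_Te_T>0$.

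*Proof.* By Theorem 4, $\rho^*<1$ exactly when (6) has no solution at $\rho=1$. In such a solution all $X_i$ are equal, say to $zz^\top$, and $q_a(z)\ge0$ for all $a$. Now

$$
q_a(z)=(1+\mu_a/l_a)\langle B_az,S_az\rangle-\mu_a\|B_az\|^2-\|S_az\|^2/l_a ,
$$

while for the equality type $q_0(z)\ge0$ means $B_0z=0$. Hence every $\langle B_az,S_az\rangle$ is nonnegative. These numbers sum to zero, so all vanish. It follows that every $x_i=0$ and that $S_az=0$ whenever $l_a<\infty$.

Conversely, any $z$ with these properties has $q_a(z)=0$ for all $a$. A nonzero one exists exactly when the stated condition fails. In that case, Lemmas 3 and 5 with $\theta=0$ give $e_T\ge c>0$. ∎

**Remark 5.** Suppose the agents are either all smooth or all allowed a nonsmooth term. Then Corollary 1 shows that the condition of [1], [2] is necessary for uniform convergence of the pair $(x,\lambda)$. The obstruction is nonuniqueness of the multiplier, and no claim is made about $x$ alone. A related centralized criterion for smooth problems appears in [22].

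## V. Example: Resource Allocation on a Path

Let $p=d_i=1$ and $A_i=1$, so that $m$ is the number of resources. Let $h$ be of equality type, let $\mathcal G$ be the path $1,\dots,n$, and assume $\mu_i<l_i$. Define

$$
c_i=\tfrac12(1/\mu_i+1/l_i),\qquad r_i=\tfrac12(1/\mu_i-1/l_i).
$$

**Corollary 2.** For these data, $\rho^*$ is the unique $\rho\in(0,1]$ such that

$$
\Big(\sum_ir_i\rho^{2i}\Big)\Big(\sum_ir_i\rho^{-2i}\Big)=\Big(\sum_ic_i\Big)^2 .\tag{8}
$$

*Proof.* See Appendix G. ∎

If all agents have the same constants, with $\kappa=l_i/\mu_i$, then $\rho^*=e^{-\omega}$, where

$$
\frac{\sinh(n\omega)}{n\sinh\omega}=\frac{\kappa+1}{\kappa-1}.
$$

For $n=2$ this gives $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the contraction factor of an optimally scaled reflected resolvent [23]. For fixed $n$ and $\kappa\to\infty$, it gives

$$
1/\log(1/\rho^*)\sim\sqrt{(n^2-1)\kappa/12}.
$$

Now take all $l_i=1$, $\mu_1=\mu_2=1/\kappa$, and $\mu_i=1/2$ for $i\ge3$. For fixed $n$ and $\kappa\to\infty$, (8) gives

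$$
1/\log(1/\rho^*)\sim\sqrt{\kappa/(2n)}.
$$

The two examples have the same three condition numbers, and the bound of [3] is of order $n\sqrt\kappa$ for both. Their optimal complexities differ by a factor of order $n^{3/2}$.

## VI. Conclusion

With known coupling matrices and one holder for each function, the dimension-free minimax error of black-box algorithms for (P1) is the value of an SDP. The same program designs algorithms that approach it. A memoryless diffusion approaches the optimal linear rate on trees, and is within a factor $O(\log^2n)$ in asymptotic round complexity on all connected graphs.

Three questions remain open here. We do not know whether the logarithmic factor can be removed. We have not determined the exact rate when a general $h$ can be evaluated by every agent. Nor have we determined it when only aggregate rank information about private matrices is available.

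## Appendix A: Proof of Lemma 1

Drop the index $a$, and put $r(y)=By-\operatorname{prox}_F(By+Sy)$. This map is Lipschitz, and it vanishes at saddle points by (1). Let $\delta=y-y'$ and $\delta_r=r(y)-r(y')$. For the equality type, $\delta_r=B\delta$, and the claim holds with equality.

Otherwise, differences $(\delta_x,\delta_s)$ of points on the graph of $\partial F$ satisfy

$$
\langle\delta_s-\mu\delta_x,\ \delta_x-\delta_s/l\rangle\ge0 .
$$

This is [15, Theorem 2.1.12] for finite $l$, and strong monotonicity for $l=\infty$. The pair $(By-r(y),\,Sy+r(y))$ lies on that graph. Hence

$$
0\le\big\langle W\delta+(1+\mu)\delta_r,\ U\delta-(1+1/l)\delta_r\big\rangle\le q(\delta)+\langle\delta_r,J\delta\rangle .\qquad∎
$$

## Appendix B: Proof of Lemma 2

The construction is a convex-function analogue of interpolation in nest algebras [16].

Fix $i$ and $a\in I_i$, and drop these indices. Put $x=Bz$, $s=Sz$ and $w=s-\mu x$. We construct $F$ of the required class such that

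$$
s\in\partial F(x),\qquad F(x'P_t)\le F(x')\quad\text{for all }x'\text{ and }t.\tag{9}
$$

Suppose first that $\mu<l$. Let $C=\operatorname{conv}\{w,wP_0,\dots,wP_T\}$, and set

$$
G(x')=\max_{v\in C}\Big\{\langle v,x'\rangle-\frac{\|v\|^2}{2(l-\mu)}\Big\},\qquad F=\frac\mu2\|\cdot\|^2+G .
$$

The function $G$ is finite and convex, and it is $(l-\mu)$-smooth if $l<\infty$. So $F$ belongs to the class.

The subspaces of agent $i$ are nested, so $CP_t\subset C$. Together with $\|vP_t\|\le\|v\|$, this gives $G(x'P_t)\le G(x')$.

At $x'=x$, the gradient of the maximized expression at $v=w$ is $x-w/(l-\mu)$. This is a positive multiple of $Uz$. Moreover,

$$
\langle Uz,\ w-wP_t\rangle=\langle Uz\Pi_t,\ Wz\Pi_t\rangle=q(z\Pi_t)\ge0 .
$$

Thus $w$ is a maximizer, so $w\in\partial G(x)$, and (9) holds.

If $\mu=l$, then $q(z\Pi_0)=-\|w\Pi_0\|^2/l$, so $w\in[V_0]$. Take $F=\frac\mu2\|\cdot\|^2+\langle w,\cdot\rangle$. For the equality type, $q(z\Pi_0)\ge0$ gives $x\in[V_0]$, and we take the indicator of $x$. In both cases (9) holds.

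Split $F_i$ as $f_i=F_i$, $g_i=0$ if $l_i<\infty$, and as $f_i=\frac{\mu_i}2\|\cdot\|^2$, $g_i=G$ otherwise. Every function $\varphi$ available to agent $i$ then satisfies $\varphi(x'P_t)\le\varphi(x')$.

Let $v\in[V_t]$. Then $v$ minimizes $\varphi$ on $v+[V_t^\perp]$, so $\nabla\varphi(v)\in[V_t]$ whenever the gradient exists. Also, replacing $x'$ by $x'P_t$ does not increase $\varphi(x')+\frac12\|x'\|_\Theta^2-\langle v,x'\rangle$. A unique minimizer therefore lies in $[V_t]$.

So $V_{i,t}$ is closed for agent $i$, and induction on $t$ gives $\mathcal V_{i,t}\subset V_{i,t}$. By (1) and (9), $z$ is a saddle point. Finally, every $o_i\in[V_{i,T}]$ satisfies $\|o_i-O_iz\|\ge\|O_iz\Pi_{i,T}\|$. ∎

## Appendix C: Proof of Lemma 3

Take a realization up to time $T+n$, and put $z'=z\Pi_{1,0}$. Then $\|z'\|^2=c_{1,0}\operatorname{tr}X_1$. For $t\ge n$ we have $V_{1,0}\subset V_{i,t}$, and hence $z'\Pi_{i,t}=z\Pi_{i,t}$. In particular,

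$$
q_a(z'\Pi_{i,t})=c_{i,t}\operatorname{tr}(Q_aX_i)\ge0\qquad(a\in I_i).
$$

Since $\rho>0$ and the graph is connected, all $X_i$ have the same kernel. So $X_1\ne0$. Apply Lemma 2 to $z'/\|z'\|$ and the family $(V_{i,t+n})$. It gives

$$
e_T\ge\sigma^{2(T+n+1)}\,\frac{\sum_i\operatorname{tr}(O_iX_iO_i^\top)}{\operatorname{tr}X_1}.
$$

If the numerator vanished, every coordinate vector would lie in the common kernel, which is impossible.

If $h$ is of equality type or $\mu_0=l_0$, then $q_0(z')\ge0$ forces $B_0z'=0$ or $W_0z'=0$, respectively. The function $h$ built in Appendix B is then the indicator of $0$ or $\frac{\mu_0}2\|\cdot\|^2$. Its oracles preserve every $[V]$, so making it public changes nothing. ∎

## Appendix D: Proof of Lemma 4

We apply the Halmos dilation [17] along each edge. Acyclicity plays a similar role in the dilation theorem of [18].

*An intermediate subspace.* For fixed $z$, write $X(V)=z(I-P_V)z^\top$. Let $V\subset V'$ with $\dim V'-\dim V=2N$, and let $X(V')\preceq X\preceq X(V)$. We claim that some $V''$ between $V$ and $V'$ satisfies $\dim V''=\dim V+N$ and $X(V'')=X$.

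Put $D=X(V)-X(V')$, and write $X(V)-X=D^{1/2}\Gamma D^{1/2}$ with $0\preceq\Gamma\preceq I$. In a suitable orthonormal basis of $V'\cap V^\perp$, the component of $z$ in that space is $[D^{1/2},0]$. Adjoin to $V$ the $N$ orthonormal rows of $[\Gamma^{1/2},(I-\Gamma)^{1/2}]$. This decreases $X(V)$ by $D^{1/2}\Gamma D^{1/2}$, which proves the claim.

*The root.* Fix an even $t_0\ge T+n$. For even $t$ with $-t_0\le t<t_0$, put $D_t=(\rho^{2t}-\rho^{2t+4})X_1$. Form $z$ by concatenating the $N\times2N$ blocks $[D_t^{1/2},0]$ in increasing order of $t$, followed by $\rho^{t_0}X_1^{1/2}$. For even $|t|\le t_0$, let $V_{1,t}$ be spanned by the first $N(t+t_0)$ coordinates. Then $X(V_{1,t})=\rho^{2t}X_1$.

*The other agents.* Let $\delta_i=\operatorname{dist}(1,i)$. Suppose nested subspaces $V_{i,t}$ have been defined for $t\equiv\delta_i\pmod2$ and $|t|\le t_0-\delta_i$. Suppose also that they have dimension $N(t+t_0)$ and satisfy $X(V_{i,t})=\rho^{2t}X_i$. For a child $j$ of $i$, (6) gives

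$$
\rho^{2t+2}X_i\preceq\rho^{2t}X_j\preceq\rho^{2t-2}X_i .
$$

The claim provides subspaces $V_{i,t-1}\subset V_{j,t}\subset V_{i,t+1}$ with the same properties for $j$. Since $\mathcal G$ is a tree, this induction handles every edge.

For $t\not\equiv\delta_i\pmod 2$, put $V_{i,t}=V_{i,t-1}$. For such $t$ and any neighbor $j$, we have $V_{i,t}=V_{i,t-1}\subset V_{j,t}=V_{j,t+1}$. The family is therefore causal on $0\le t\le T$, and it has the required Gram matrices. ∎

## Appendix E: The Tree Version of MWD

Fix $\rho\in(\bar\rho,1]$. Suppose there are matrices $\tilde X_i\succeq0$ on the local spaces, not all zero, such that

$$
\rho^2\Xi_{ji}\preceq\Xi_{ij}\quad(j\in\mathcal N_i),\qquad\operatorname{tr}(Q_a\tilde X_i)\ge0\quad(a\in I_i),\tag{10}
$$

where $\Xi_{ij}=E_{ij}\tilde X_iE_{ij}^\top$. We show that (6) then has a solution, which is a contradiction.

Fix $i$ and draw $\zeta_i\sim\mathcal N(0,\tilde X_i)$. Move away from $i$ along the tree. On passing from $j$ to $k$, draw $\zeta_k$ from $\mathcal N(0,\tilde X_k)$ conditioned on $E_{kj}\zeta_k=E_{jk}\zeta_j$. This is well defined because, inductively, $\zeta_j$ lies in the range of $\tilde X_j$, and $\Xi_{jk}$ and $\Xi_{kj}$ have the same range.

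The vectors $\zeta_k$ agree on all edge variables. They are therefore the local variables of a single centered Gaussian vector $z\in\mathbb R^N$. Let $X_i$ be its covariance. Then $\operatorname{tr}(Q_aX_i)=\operatorname{tr}(Q_a\tilde X_i)$ for $a\in I_i$, and the $X_i$ are not all zero.

For neighbors $i$ and $j$, the two constructions give the same conditional law of $z$ given the variable on their common edge. Hence

$$
X_i=G\,\Xi_{ij}G^\top+M,\qquad X_j=G\,\Xi_{ji}G^\top+M
$$

for some matrix $G$ and some $M\succeq0$. This gives $\rho^2X_j\preceq X_i$, so (6) holds.

Thus (10) has no solution. The separation argument of Theorem 2 now yields $Y_{ij}\succeq0$ of order $2p$ and $\tau_a\ge0$ with

$$
H_i:=\rho^2\sum_{j\in\mathcal N_i}E_{ij}^\top Y_{ji}E_{ij}-\sum_{a\in I_i}\tau_aQ_a\ \succ\ \sum_{j\in\mathcal N_i}E_{ij}^\top Y_{ij}E_{ij}.
$$

As before, (7) is well defined. Pairing it with $\xi_i^{t+1}=y_i^{t+1}-z_i^*$ gives

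$$
\|\xi_i^{t+1}\|_{H_i}^2\le\rho^2\sum_{j\in\mathcal N_i}\|E_{ji}\xi_j^t\|_{Y_{ji}}^2 .
$$

Summing over $i$ shows that $\sum_i\|\xi_i^t\|_{H_i}^2$ contracts by the factor $\rho^2$. ∎

## Appendix F: Proof of Lemma 5

**Step 1: Elementary realizable families.** Let $X_{i,t}\succeq0$. Suppose that whenever $\operatorname{dist}(i,j)\le1$, one of the following holds:

- $X_{j,t+1}\preceq X_{i,t}$, and the two matrices commute;
- the largest eigenvalue of $X_{j,t+1}$ is at most the smallest eigenvalue of $X_{i,t}$.

We show that the family is realizable. Either condition implies that, for every $s$, the range of the spectral projector $\mathbf 1\{X_{j,t+1}>s\}$ lies in that of $\mathbf 1\{X_{i,t}>s\}$. This is the spectral order of [19].

Given $T$, choose $b$ above all eigenvalues involved. Consider the finite-dimensional subspace of $L^2((0,b);\mathbb R^N)$ formed by step functions with jumps only at these eigenvalues. Let the rows of $z$ be the constant functions equal to the coordinate vectors. Let $\Pi_\alpha$ be multiplication by $\mathbf 1\{X_\alpha>s\}$. The kernels of these projectors form a causal family, and

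$$
z\Pi_\alpha z^\top=\int_0^b\mathbf 1\{X_\alpha>s\}\,ds=X_\alpha .
$$

Realizable families are closed under sums, by taking direct sums. They are closed under congruence by a fixed matrix, by multiplying $z$ on the left. They are also closed under multiplication by scalars $c_\alpha\ge0$ that are nonincreasing in the order of events. For this, take the tensor product with a realization of $(c_\alpha)$, which exists by the case $N=1$ above.

**Step 2: Small perturbations of the identity.** Let $D_i$ be symmetric, with $\|D_i\|_2\le1/(64L)$ and $\|D_i-D_j\|_2\le\eta$ on edges. We show that

$$
\big(e^{-10^4L^2\eta t}(I+D_i)\big)\ \text{ is realizable.}\tag{11}
$$

We use [20, Lemma 3.1], which states the following. For every finite metric space and $\Delta>0$, there is a random partition into clusters of diameter at most $\Delta$ such that, for every point $i$ and $0<r\le\Delta/8$,

$$
\Pr\big[\operatorname{Ball}(i,r)\text{ lies in the cluster of }i\big]\ge\Big(\frac{|\operatorname{Ball}(i,\Delta/8)|}{|\operatorname{Ball}(i,\Delta)|}\Big)^{16r/\Delta}.
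$$

For $r=\Delta/(16L)$, this probability is at least $1/2$. Following the idea of [21], we turn these partitions into partitions of unity.

Put $K=L+1$, $\Delta_k=2^{k-1}$ and $r_k=\Delta_k/(16L)$. Take independent partitions at the scales $\Delta_0,\dots,\Delta_K$, with singletons at $k=0$ and a single cluster at $k=K$. Let $o_k(i)$ be a representative of the cluster of $i$. Thus $o_0(i)=i$, and $o_K(i)=o$ is a fixed agent. Define

$$
b_k(i)=\min\Big\{1,\ \frac{\operatorname{dist}(i,\text{complement of its cluster})}{r_k}\Big\},\qquad\psi_k(i)=\frac{b_k(i)}{\mathbb E\,b_k(i)},
$$

where the distance to the empty set is infinite. Since $\mathbb E\,b_k(i)\ge1/2$, we have $0\le\psi_k\le2$ and $\mathbb E\,\psi_k(i)=1$. On every edge, $|\psi_k(i)-\psi_k(j)|\le6/r_k$. If the partition cuts the edge, both values are at most $2/r_k$.

For $1\le k\le K$, set

$$
M_i^k=2K\,\psi_{k-1}(i)\,\psi_k(i)\,\big(D_{o_{k-1}(i)}-D_{o_k(i)}\big).
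$$

Independence and telescoping give

$$
I+D_i=\big(\tfrac12I+D_o\big)+\frac1{2K}\sum_{k=1}^K\mathbb E\,\big(I+M_i^k\big).\tag{12}
$$

Since $K\le2L$, we have $\|M_i^k\|_2\le1/2$. Also $\|D_{o_{k-1}(i)}-D_{o_k(i)}\|_2\le2\eta\Delta_k$.

Fix the partitions and an edge $\{i,j\}$, and put $\eta'=4608L^2\eta$. There are two cases.

- Neither partition $k-1$ nor partition $k$ cuts the edge. Then $M_i^k$ and $M_j^k$ are multiples of the same matrix, and $\psi_{k-1}\psi_k$ changes by at most $36/r_k$ along the edge. So the matrices commute and $\|M_i^k-M_j^k\|_2\le\eta'$.
- One of them cuts the edge. Then $\psi_{k-1}\psi_k\le8/r_k$ at both ends, so $\|M_i^k\|_2+\|M_j^k\|_2\le\eta'$.

Since $I+M_i^k\succeq I/2$, the family $e^{-2\eta't}(I+M_i^k)$ satisfies the hypothesis of Step 1. The expectations in (12) are finite sums, and the first term is a constant positive semidefinite matrix. The closure properties of Step 1 now give (11).

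**Step 3: Localization.** If $\theta=0$, the family is constant and Step 1 applies. Let $\theta>0$. The $X_i$ have a common range, so by congruence we may assume that they are positive definite. Write $|M|_i=\|X_i^{-1/2}MX_i^{-1/2}\|_2$. Put

$$
r=\frac1{1000L\theta},\qquad\nu=\theta+\frac{12L}r=(1+12000L^2)\theta .
$$

For each agent $c$, define

$$
\phi_c(i)=\frac{e^{-\nu\operatorname{dist}(i,c)}}{\sum_{c'}e^{-\nu\operatorname{dist}(i,c')}},\qquad\chi_c(i)=\min\Big\{1,\max\Big\{0,\,2-\frac{\operatorname{dist}(i,c)}r\Big\}\Big\}.
$$

If $\chi_c(i)<1$, then $\operatorname{dist}(i,c)>r$, and so $\phi_c(i)e^{\theta\operatorname{dist}(i,c)}\le e^{-12L}$. In particular, $\sum_c\phi_c(i)\chi_c(i)\ge1/2$. Let

$$
X_i'=X_i+\frac{\sum_c\phi_c(i)(1-\chi_c(i))(X_i-X_c)}{\sum_c\phi_c(i)\chi_c(i)} .
$$

This choice gives the exact identity

$$
X_i=\sum_c\phi_c(i)\,X_c^{1/2}(I+D_i^c)X_c^{1/2},\qquad D_i^c=\chi_c(i)\,X_c^{-1/2}(X_i'-X_c)X_c^{-1/2}.\tag{13}
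$$

Since $|X_i-X_c|_i\le e^{\theta\operatorname{dist}(i,c)}-1\le n\min\{1,\theta\}\,e^{\theta\operatorname{dist}(i,c)}$, we obtain

$$
|X_i'-X_i|_i\le2n^2e^{-12L}\min\{1,\theta\}\le\epsilon:=\frac{\min\{1,\theta\}}{1000L}.
$$

If $\chi_c(i)>0$, then $\operatorname{dist}(i,c)<2r$ and $|\cdot|_c\le2|\cdot|_i$. Therefore

$$
|X_i'-X_c|_c\le3\theta r+2\epsilon\le\frac1{64L}.
$$

So $\|D_i^c\|_2\le1/(64L)$ for all $i$.

Now take an edge with $\chi_c(i)\ge\chi_c(j)$ and $\chi_c(i)>0$. Then

$$
\|D_i^c-D_j^c\|_2\le\big(\chi_c(i)-\chi_c(j)\big)\,|X_i'-X_c|_c+\chi_c(j)\,|X_i'-X_j'|_c .
$$

The first term is at most $3\theta+2\epsilon$, because $\chi_c(i)-\chi_c(j)\le\min\{1,1/r\}$. If the second term is nonzero, then two distinct agents are at distance less than $2r$ from $c$. This forces $2r>1$, and hence $\theta<1/500$. The second term is then at most $2(e^\theta-1)+4\epsilon\le3\theta+4\epsilon$. Altogether, $\|D_i^c-D_j^c\|_2\le7\theta$ on every edge.

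Apply (11) to each $D^c$ with $\eta=7\theta$. The scalars $e^{-2\nu t}\phi_c(i)$ are nonincreasing in the order of events. By (13) and Step 1, $(e^{-\theta't}X_i)$ is realizable whenever $\theta'\ge7\cdot10^4L^2\theta+2\nu$. This includes $\theta'=10^5L^2\theta$. ∎

## Appendix G: Proof of Corollary 2

Put $\rho^2=e^{-\theta}$ and $C=\sum_ic_i$. The left side of (8) is

$$
\Psi(\theta)=\sum_{i,j}r_ir_j\cosh\big(\theta(i-j)\big).
$$

It increases strictly from $\Psi(0)\le C^2$ to infinity, so (8) has a unique solution. By Theorem 3, it suffices to show that (6) is solvable when $\Psi(\theta)=C^2$, and only if $\Psi(\theta)\ge C^2$.

Regard $x_i$ and $\lambda$ as linear functionals on $\mathbb R^N$, and $X_i$ as a semi-inner product on such functionals, with seminorm $|\cdot|_i$. Put $v_i=x_i+c_i\lambda$. The trace conditions in (6) become

$$
|v_i|_i\le r_i|\lambda|_i,\qquad\sum_iv_i=C\lambda\ \text{ modulo the common kernel}.\tag{14}
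$$

*Sufficiency.* Let $a=(\sum_ir_ie^{-\theta i})^{1/2}$ and $b=(\sum_ir_ie^{\theta i})^{1/2}$, so that $ab=C$. Let $z\in\mathbb R^{N\times2}$ have the rows

$$
\lambda=(a,b),\qquad x_i=-c_i\lambda+r_i\big(be^{-\theta i},\,ae^{\theta i}\big).
$$

Then $X_i=z\operatorname{diag}(e^{\theta i},e^{-\theta i})z^\top$ satisfies (14) and the edge conditions in (6).

*Necessity.* Take a solution of (6). If $\lambda$ had seminorm zero, (14) would force all $X_i$ to vanish. So, for a functional $v$, we can define a point of the closed upper half-plane by

$$
\zeta_k(v)=\frac{\langle v,\lambda\rangle_k+\mathrm i\sqrt{|v|_k^2|\lambda|_k^2-\langle v,\lambda\rangle_k^2}}{|\lambda|_k^2}.
$$

We use three facts.

1. By the triangle inequality and (14), $|\zeta_k(v+v_k)-\zeta_k(v)|\le r_k$.
2. The points $\zeta_k(v)$ and $\zeta_{k+1}(v)$ are either equal and real, or at hyperbolic distance at most $\theta$. Indeed, the distance is half the logarithm of the ratio of the two relative eigenvalues of the Gram matrices of $(\lambda,v)$. These eigenvalues lie in $[e^{-\theta},e^\theta]$.
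3. For $s>0$ and $\varphi\ge0$, the disc with center $\mathrm i\,s\sinh\varphi$ and radius $s\cosh\varphi$ meets the upper half-plane in the hyperbolic $\varphi$-neighborhood of the half-disc $|\zeta|\le s$. It meets the real axis in $[-s,s]$.

Thus adding $v_k$ increases the radius of an enclosing disc by $r_k$, and crossing an edge replaces $\varphi$ by $\varphi+\theta$. By induction, $\zeta_k(v_1+\dots+v_k)$ lies in the disc with center $\mathrm i\,u_k$ and radius $w_k$, where

$$
u_k=\sum_{i\le k}r_i\sinh\big(\theta(k-i)\big),\qquad w_k=\sum_{i\le k}r_i\cosh\big(\theta(k-i)\big).
$$

For $k=n$, this point equals $C$ by (14). Hence $C^2\le w_n^2-u_n^2=\Psi(\theta)$. ∎
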